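# Non-Blocking Order Maintenance for Task Parallelism: Tight Query Bounds at Constant Fork Cost and Write Contention

Claude

*Autonomous unpublished manuscript*

## Abstract

Race detectors for fork-join programs repeatedly ask whether one part of a computation precedes another. The DePa algorithm of Westrick, Wang, and Acar answers in $O(1+f/\omega)$ time, where $f$ is the nesting depth and $\omega$ is the word size. Its forks take constant time, never wait, and never compete for a memory cell. One might hope to keep these properties and reach the constant query time of sequential algorithms.

We show that this is impossible, and we determine the best query time. Consider asynchronous shared memory with arbitrary single-word atomic primitives and at least $f$ processors. Every non-blocking structure with constant write contention and $\omega^{O(1)}$ writes per fork needs $\Omega(\log f/\log\omega)$ probes for some query. We match this bound with a race-free structure that has constant-time forks and joins, using linear space and the same ideal table as DePa. For $N$ forks on $N$ processors with $\omega=\Theta(\log N)$, constant-time non-blocking forks and queries force write contention $\Omega(\log N)$. For structures built from pointers and constant-size records, they force contention $\Omega(N/\log^2N)$.

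## 1 Introduction

A dynamic race detector checks each memory access against earlier accesses to the same location. For fork-join programs, the check relies on an **order maintenance** structure, which is updated at forks and joins and reports whether one vertex of the computation graph precedes another. The structure runs inside the parallel program, so its synchronization matters as much as its instruction count.

Sequentially, every operation can take constant time [4, 7]. In parallel, Utterback et al. [20] obtain asymptotically optimal running time, but their updates can wait for a relabeling that is coordinated with the scheduler. DePa [21] needs no such coordination, and instead pays $O(1+f/\omega)$ per query at nesting depth $f$. Persistent stacks [15] give $O(\log f)$, also without coordination. We ask how far the query time can fall if forks must remain fast, non-blocking, and free of contention.

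The usual reasons for contention do not apply here. Parallel forks commute, and DePa shows that they need not communicate. A sequential lower bound is also unavailable, because the sequential problem takes constant time.

Nevertheless, there is a trade-off. Suppose that a fork running alone performs at most $t$ writes, that a query probes at most $q$ cells, and that at most $\kappa$ processors are ever about to write the same cell. For programs with $N$ forks on $N$ processors, we prove (Theorem 3.7) that

$$q\,\bigl(\log\omega+\kappa\log(2qt)\bigr)=\Omega(\log N).$$

The bound permits unlimited space, free computation, and any single-word atomic primitive.

The proof uses a scheduler that stalls a small random fraction of writers. The program survives because forks replenish its tasks. Once $\kappa$ writers have stalled at a cell, the contention bound prevents that cell from ever changing. We show that some short query is left with too little current information to be correct.

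We also give a matching algorithm. It uses DePa's dag-depths to *search* for the relevant ancestor of a task, so it never compares long paths. The search structure is built in constant-size slices by the forks along each path.

Our contributions are the following.

- A trade-off between fork cost, query cost, and write contention for non-blocking order maintenance (Section 3).
- A race-free algorithm, using DePa's ideal table, with $O(1)$ forks and joins and $O(1+\log f/\log\omega)$ queries (Section 4). This is optimal when $\kappa=O(1)$, $t\le\omega^{O(1)}$, and there are at least $f$ processors.
- A stronger lower bound for pointer-based structures, which holds regardless of the cost of a fork (Section 5).

The lower bounds concern worst-case queries under asynchronous schedules. They do not apply to blocking algorithms.

## 2 Preliminaries

***Fork-join dags.*** A running task may **fork** two children. It is then suspended until both finish and **join**. The computation is a dag whose vertices are stretches of execution without forks or joins. We write $u\preceq v$ if there is a path, possibly empty, from $u$ to $v$. A forking vertex **encloses** the vertices of its two child tasks and of their descendant tasks.

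***Depths and paths.*** Following [21], the **dag-depth** $D(v)$ is the length of a longest path ending at $v$. The **fork-path** $\pi(v)$ is the string of left and right choices leading to the task of $v$. Its length $f_v$ is the **nesting depth**. For $j<f_v$, let $v_j$ be the vertex of nesting depth $j$ that encloses $v$, and put $v_{f_v}=v$. The depths $D(v_j)$ increase with $j$.

We use three facts. The first two are from [21, Section 3], and the third is immediate from the nesting of forks and joins.

- **(F1)** If $\pi(x)$ is a prefix of $\pi(y)$, then $x\preceq y$ or $y\preceq x$.
- **(F2)** Let $v$ be the current vertex of a running task, and let $\ell$ be the length of the longest common prefix of $\pi(u)$ and $\pi(v)$. Then $u\preceq v$ if and only if $D(u)\le D(v_\ell)$.
- **(F3)** If $x$ forks, $x\prec y$, and $x$ does not enclose $y$, then every vertex enclosed by $x$ precedes $y$.

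***Order maintenance.*** Each vertex receives a **label** of $O(1)$ words. Longer labels are stored in memory and passed by pointer. A fork takes a label and returns the labels of the two children. A join takes the labels of the two finished vertices and of the suspended parent, and returns a new label. A query takes the labels of an existing vertex $u$ and a current vertex $v$, and decides whether $u\preceq v$.

***Machine model.*** Processors are asynchronous and share cells of $\omega$ bits. The word size $\omega$ is at least the logarithm of the number of forks and of processors. Addresses come from an arbitrary countable set. The model therefore includes an **ideal table**, with constant-time access and no interference between distinct keys, as assumed in the analysis of DePa.

A step either reads a cell or is a **write step**, which applies an arbitrary atomic read-modify-write operation to one cell. Stores, fetch-and-add, and compare-and-swap, successful or not, are write steps. A processor is **poised** to take its next step.

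Between operations, a processor retains $O(1)$ words, including its identifier. All other state is in cells. Work that the structure does when a task moves between processors is charged to the next fork. Structures are deterministic unless stated otherwise.

***Costs.*** A structure is **non-blocking** if every operation returns when it runs alone from a reachable configuration. Wait-free and lock-free structures qualify. We use three positive integer bounds.

- The **fork cost** $t$ bounds the write steps of a fork running alone.
- The **query cost** $q$ bounds the cells accessed by a query running alone.
- The **write contention** $\kappa$ bounds, in every reachable configuration, the number of processors poised for a write step on the same cell.

A structure is **race-free** if two processors are never poised to access the same cell with one of the accesses a write step. This implies $\kappa=1$. With its ideal table, DePa has $t=O(1)$ and $\kappa=1$.

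## 3 Lower Bound

Fix a non-blocking structure with parameters $t,q,\kappa$. We construct a random execution that ends with $m$ possible queries whose answers are independent fair bits. We then show that if $q$ is small, a short advice string predicts too many of these bits before they are drawn.

### 3.1 The Hard Execution

The execution has no joins, so its dag is a binary tree and precedence is ancestry. Let $W$ be a positive multiple of 12. We maintain a **frontier** of $W$ leaves that have labels and have not started to fork. The first frontier is produced by $W-1$ forks, run one after another. All unspecified choices are made by a fixed rule.

Stage $i$, for $i=1,\dots,m$, has four steps.

1. Choose a vertex $u_i$ with between $W/3$ and $2W/3$ frontier descendants. Call the current configuration $C_i$.
2. Draw a fair bit $\beta_i$. If $\beta_i=1$, keep $W/3$ frontier vertices that descend from $u_i$. Otherwise, keep $W/3$ that do not.
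3. Attempt a fork at each kept vertex, and then at each child so obtained. Each attempt runs alone on a new processor, until it returns or the scheduler **stalls** it just before a write step. A stalled processor takes no further steps.
4. Choose $W$ of the resulting grandchildren as the next frontier.

Let $C_{\rm end}$ be the configuration after stage $m$. Let $v$ be a grandchild obtained in that stage, run by the processor that created it.

**Lemma 3.1 (Stages).** *If at most $W/12$ forks stall in each stage, then all stages can be carried out. They use at most $W(m+1)$ forks and processors. Moreover, $u_i\preceq v$ if and only if $\beta_i=1$.*

*Proof.* To find $u_i$, walk down from the root, always entering a child with the most frontier descendants. Stop when their number is at most $2W/3$. It then exceeds $W/3$.

A stage makes at most $W/3+2W/3=W$ attempts. Without stalls it would produce $4W/3$ grandchildren. Each stall loses at most four, so at least $W$ remain.

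Finally, $v$ descends from a leaf kept in stage $i$. That leaf descends from $u_i$ exactly when $\beta_i=1$. ∎

### 3.2 Sealed Cells

Enlarge $\omega$ by a constant factor so that a label and a processor's retained state together fit in one word. Assume for now that $\omega\ge16$ and $q,\kappa\le\omega$. Set

$$p=\frac1{24qt},\qquad \rho=p^\kappa,\qquad g=\frac4\rho,\qquad H=3\kappa\omega g,$$

$$m=3\omega(gH)^q,\qquad W=72\lceil\ln(10m)\rceil .$$

For every cell $c$, integer $j\ge1$, and **color** $r\in\{1,\dots,q\}$, draw a coin $\xi(c,j,r)$ that is heads with probability $p$. The coins and the bits $\beta_i$ are mutually independent.

Whenever a fork in some stage becomes poised for a write step on $c$, it makes a **request** on $c$. At the $j$th request on $c$, counted over all stages, the scheduler stalls the fork if any of $\xi(c,j,1),\dots,\xi(c,j,q)$ is heads. There is one exception: after $W/12$ stalls in a stage, the scheduler ignores the coins for the rest of that stage. Thus Lemma 3.1 always applies.

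Call the execution **regular** if no stage reaches $W/12$ stalls.

**Lemma 3.2.** *The execution is regular with probability at least $9/10$.*

*Proof.* Each request consults new coins, and an attempt makes at most $t$ requests. Given the past, an attempt therefore stalls with probability at most $tqp=1/24$. The number of stalls in a stage is dominated by a binomial variable of mean $W/24$. By the Chernoff bound, it reaches $W/12$ with probability at most $e^{-W/72}\le1/(10m)$. Sum over the stages. ∎

Let $n_i(c)$ be the number of requests on $c$ before $C_i$. We say that $c$ is **$r$-sealed at stage $i$** if the $\kappa$ coins

$$\xi(c,n_i(c)+1,r),\ \dots,\ \xi(c,n_i(c)+\kappa,r)$$

are all heads.

**Lemma 3.3.** *In a regular execution, a cell that is $r$-sealed at stage $i$ has the same contents in $C_i$ and $C_{\rm end}$.*

*Proof.* Each of the next $\kappa$ requests on the cell, if it occurs, is stalled. A further request would leave $\kappa+1$ processors poised for a write step on it. Hence no write step is applied to the cell after $C_i$. ∎

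The structure may notice stalls and steer later queries away from the affected cells. The next lemma shows that any adaptive choice of cells still meets many sealed ones, provided that no cell is chosen too often.

**Lemma 3.4 (Chips).** *Fix a color $r$ and all coins of the other colors. Suppose that a rule places at most one chip on a cell at each stage $i$, as a function of the execution up to $C_i$. Suppose that no cell receives more than $d$ chips in total. A chip wins if its cell is $r$-sealed at the stage when it is placed. If $X$ chips are placed and $Y$ win, then for every $\lambda>0$,*

$$\Pr\bigl[\,Y<\rho X/2-\kappa d\lambda\,\bigr]\le\kappa e^{-\lambda}.$$

*Proof.* Let **window** $(c,j)$ consist of the coins $\xi(c,j,r),\dots,\xi(c,j+\kappa-1,r)$. A chip placed on $c$ at stage $i$ is a bet that window $(c,n_i(c)+1)$ is all heads.

Fix a residue $h$ modulo $\kappa$, and consider only windows with $j\equiv h$. These windows are pairwise disjoint. Let $X_h$ and $Y_h$ count their chips and their winning chips.

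Expose the randomness in execution order, with one change: at the $j$th request on $c$, where $j\equiv h$, expose all of window $(c,j)$. After the execution ends, expose one at a time the remaining such windows that carry chips.

Every chip on window $(c,j)$ is placed before the $j$th request on $c$. So when a window is exposed, its number of chips $z\le d$ is already determined, and its coins are independent of everything exposed earlier. Let $Z$ indicate that they are all heads. Since $1-e^{-y}\ge y/2$ on $[0,1]$,

$$\mathbb E\bigl[e^{-zZ/d}\mid\text{past}\bigr]=1-\rho\,(1-e^{-z/d})\le e^{-\rho z/(2d)}.$$

The number of exposures is bounded, so iterating gives $\mathbb E\,e^{(\rho X_h/2-Y_h)/d}\le1$. By Markov's inequality, $Y_h\ge\rho X_h/2-d\lambda$ except with probability $e^{-\lambda}$. Sum over the $\kappa$ residues. ∎

### 3.3 Simulating the Queries

An **advice** is a tuple $\alpha=(\alpha_0,\dots,\alpha_q)$, where $\alpha_r$ consists of $H^r$ words. The prefix $(\alpha_0,\dots,\alpha_r)$ has at most $2\omega H^r$ bits. We interpret $\alpha_0$ as a guess for the label of $v$ and the state of its processor.

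A query running alone can remember its own writes. Hence $\alpha_0$ and the label of $u_i$ determine a decision tree, each node of which asks for the contents of a cell at the start of the query. Cut or pad this tree to depth exactly $q$, with arbitrary outputs where it is cut. We call it *query $i$*.

Define the integers

$$m_r=m/g^r\quad(0\le r\le q),\qquad d_r=m_{r-1}/H^r\quad(1\le r\le q).$$

For a fixed advice, we simulate the queries in $q$ rounds, starting with $I_0=\{1,\dots,m\}$. Round $r$ starts with no chips and visits the indices $i\in I_{r-1}$ in increasing order. Let $c$ be the cell that query $i$ probes after its first $r-1$ simulated replies.

- If $c$ has fewer than $d_r$ chips, place a chip on it and reply with its contents in $C_i$. The index $i$ **survives** if $c$ is $r$-sealed at stage $i$.
- Otherwise, call $c$ **popular**. If it is the $j$th distinct cell found popular in this round, reply with the $j$th word of $\alpha_r$. The index $i$ survives.

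Let $I_r$ consist of the first $m_r$ survivors, or all survivors if there are fewer. There are at most $|I_{r-1}|/d_r\le H^r$ popular cells, so $\alpha_r$ is long enough.

Two properties follow by induction on $r$ and then on $i$.

- **(S1)** The chips, popular cells, and survivors of round $r$ depend on the advice only through $\alpha_0,\dots,\alpha_{r-1}$.
- **(S2)** Fix the advice and the execution up to $C_i$. The chip placed for $i$ in round $r$, if any, is then determined by the coins of colors less than $r$. Whether $i\in I_r$, and if so its first $r$ replies, are determined by the coins of colors at most $r$.

**Lemma 3.5 (Survival).** *With probability at least $9/10$, every advice has $|I_q|=m_q$.*

*Proof.* Fix $r$ and $\alpha_0,\dots,\alpha_{r-1}$. By (S1) and (S2), Lemma 3.4 applies to round $r$. Use it with $d=d_r$ and $\lambda=3\omega H^{r-1}$, so that

$$\kappa d_r\lambda=3\kappa\omega\,m_{r-1}/H=m_r .$$

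There are at most $2^{2\omega H^{r-1}}$ prefixes for round $r$. A union bound over prefixes and rounds shows that $Y\ge\rho X/2-m_r$ holds for all of them, except with probability

$$q\kappa e^{-\omega}\le\omega^2e^{-\omega}<1/10.$$

Assume that it does, and that $|I_{r-1}|=m_{r-1}$. The number of survivors in round $r$ is

$$Y+(m_{r-1}-X)\ \ge\ \rho\,m_{r-1}/2-m_r\ =\ m_r .$$

The lemma follows by induction on $r$. ∎

**Lemma 3.6 (No Prediction).** *With probability at least $9/10$, every advice with $|I_q|=m_q$ has an index $i\in I_q$ whose simulated output differs from $\beta_i$.*

*Proof.* Fix an advice and all coins. The execution up to $C_i$ is now a function of $\beta_1,\dots,\beta_{i-1}$. By (S2), so are the event $i\in I_q$ and the simulated output of query $i$. Each selected output therefore equals $\beta_i$ with conditional probability $1/2$.

The probability that $m_q$ indices are selected and all their outputs are right is at most $2^{-m_q}=2^{-3\omega H^q}$. There are at most $2^{2\omega H^q}$ advices, so a union bound completes the proof. ∎

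### 3.4 The Trade-off

**Theorem 3.7 (Query–Contention Trade-off).** *Suppose that a non-blocking structure is correct for all programs with at most $N$ forks on $N$ processors, with fork cost $t$, query cost $q$, and write contention $\kappa$. Then*

$$q\,\bigl(\log\omega+\kappa\log(2qt)\bigr)=\Omega(\log N).$$

*This holds even if correctness is required only before the first join.*

*Proof.* We may assume $N\ge2^{16}$, so that $\omega\ge16$. Since $\omega\ge\log_2N$, the claim is immediate unless $q,\kappa\le\omega$. The parameters of Section 3.2 therefore apply.

Suppose that $N\ge W(m+1)$. With probability at least $7/10$, the events of Lemmas 3.2, 3.5, and 3.6 all hold. Fix such an outcome.

We construct a truthful advice. Let $\alpha_0$ be the actual label of $v$ and state of its processor. Given $\alpha_0,\dots,\alpha_{r-1}$, property (S1) determines the popular cells of round $r$. Let $\alpha_r$ list their contents in $C_{\rm end}$, padded with zeros.

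For $i\in I_q$, every simulated reply equals the contents of the probed cell in $C_{\rm end}$. For popular cells this holds by construction, and for the others by Lemma 3.3. The simulated output is therefore the output of the real query $(u_i,v)$, run alone from $C_{\rm end}$. By correctness and Lemma 3.1, it equals $\beta_i$. Since $|I_q|=m_q$, this contradicts the event of Lemma 3.6.

Hence $N<W(m+1)\le m^2$. By the choice of parameters, $\log m=O\bigl(q(\log\omega+\kappa\log(2qt))\bigr)$. ∎

A program with $f$ forks has nesting depth at most $f$, which gives the first part of the following corollary.

**Corollary 3.8.** *Consider non-blocking order maintenance.*

1. *If $\kappa=O(1)$ and $t\le\omega^{O(1)}$, then the query cost for nesting depth at most $f$ on $f$ processors is $\Omega(\log f/\log\omega)$.*
2. *For $N$ forks on $N$ processors with $\omega=\Theta(\log N)$, if $t$ and $q$ are constant, then $\kappa=\Omega(\log N)$.*

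***Randomization.*** Among the lemmas, only Lemma 3.3 uses the contention bound. So for any deterministic structure with fork cost $t$, with probability at least $7/10$, either the execution has contention above $\kappa$ or one of its $m$ queries fails to answer correctly within $q$ probes.

Fixing random seeds extends the theorem to randomized structures with fork cost $t$ in which each of these $m+1$ failures has probability at most $1/N$. Indeed, $(m+1)/N<7/10$ when $N\ge m^2$. Because each request uses new coins, the scheduler needs to see only whether a fork has returned and whether its next step is a write step.

***Ordered lists.*** The theorem also applies to non-blocking implementations of the classical list problem, with operations insert-after and compare. Following [16], keep two lists. When $x$ forks, insert its children directly after it, left child first in one list and right child first in the other. Without joins, $u\preceq v$ exactly when $u$ is no later than $v$ in both lists. A fork takes four insertions and a query takes two comparisons. Thus the bound holds even when insertions after the same element are never concurrent.

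## 4 A Matching Algorithm

We now work on a word RAM with multiplication, constant-time allocation of constant-size records, and an ideal table whose entries are initially empty. Put

$$k=\lfloor\sqrt\omega\rfloor,\qquad B=\max\{2,\lfloor\omega^{1/8}\rfloor\}.$$

We use two results of Fredman and Willard [12], given precomputed constants that depend only on $\omega$. The most significant set bit of a word can be found in constant time. Also, a set of $B=O(\omega^{1/6})$ word-size keys can be preprocessed in $O(B^4)$ time and space into a **fusion node**, which finds the rank of any word in constant time. For our parameters, $B^4=O(k)$.

### 4.1 Searchable Stacks

The first ingredient is a $B$-ary version of the skew-binary stacks of Myers and Okasaki [15, 17].

**Lemma 4.1 (Stacks).** *There is a persistent stack of items with increasing keys in which a push takes $O(k)$ time and working space, creates one node, and modifies no existing node. Given $j$, each of the following takes $O(1+\log_Bj)$ time: finding the $j$th oldest item, and finding the newest item with key less than $x$ among the oldest $j$ items.*

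*Proof.* A *tree* of height 0 is one item, its root. A *group* of height $h$ is a sequence of between 1 and $B$ trees of height $h$, and it is *full* if it has $B$. A tree of height $h+1$ is a full group of height $h$ followed by a root item. The root is thus the newest item of its tree.

A stack is a linked list of groups, newest first. Their heights strictly increase, and only the first group may be full. The node of a group stores its roots, pointers to their child groups, and a pointer to the next group. It also stores fusion nodes for the keys and positions of its roots.

To push $y$, first make a tree. If the first group is full, detach it and give it the root $y$. Otherwise, make $y$ a tree of height 0. If the first remaining group has the height of this tree, replace that group by a copy with the tree appended. Otherwise, put the tree in a new first group. This preserves the invariant and takes $O(B^4)$ time.

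To find the oldest item with key at least $x$, walk to the oldest group whose last root has such a key. Its fusion node identifies the tree containing the answer. Continue into that tree's child group if some root there has key at least $x$, and otherwise return the tree's root. Searching by position is identical, and the two searches implement both required operations. A tree of height $h$ has at least $B^h$ items, so a search in a stack of size $M$ takes $O(1+\log_BM)$ time.

To replace $M$ by $j$, let each version also store pointers to its earlier versions of sizes $B,B^2,B^4,B^8,\dots$. There are $O(\log\omega)=O(k)$ such pointers, so a push can copy and extend them. Scan for the first of these versions with size at least $j$, using the current version if there is none. The chosen version has size at most $\max\{B,j^2\}$, and the scan takes $O(1+\log_Bj)$ time. ∎

### 4.2 Forks and Joins

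An **anchor** is a forking vertex whose nesting depth is a multiple of $k$. If $f_v\ge1$, the anchors of $v$ are $v_0,v_k,\dots,v_{bk}$, where $b=\lfloor(f_v-1)/k\rfloor$. Write $A(v)=v_{bk}$, and let $\sigma(v)$ be the last $f_v-bk$ bits of $\pi(v)$. Thus $1\le|\sigma(v)|\le k$.

Each anchor has an immutable record, whose address identifies it. The **slot** of $v$ is the table entry with key $(A(v),\sigma(v))$. It holds a *depth cell* and a *log* of constantly many cells.

For an anchor $a$, let $S(a)$ be the stack consisting of the anchors of $a$ followed by $a$, keyed by dag-depth. The **job** of $a$ computes $S(a)$ by pushing $a$ onto $S(A(a))$, or onto the empty stack if $f_a=0$. By Lemma 4.1, a job takes at most $\gamma k$ instructions and $\gamma k$ words of working memory, for a constant $\gamma$. Divide it into $k$ **slices** of $\gamma$ instructions.

Every descending path from $a$ runs its own copy of the job. A fork at $w$ with $f_w\ge1$ runs slice $|\sigma(w)|$ of the job of $A(w)$. The value stored by the $j$th instruction of this slice goes into log cell $j$ of the slot of $w$.

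The **job state** consists of the job's $O(1)$ registers and a directory. For each working address, the directory gives the last instruction that stored to it. The directory has $O(k\log k)=O(\omega)$ bits, so it fits in $O(1)$ words. To load a word, we use the directory to find the slice that stored it. The corresponding prefix of $\sigma(w)$ then identifies the slot. Each instruction is therefore simulated in constant time.

The label of $v$ contains $D(v)$ and $f_v$. If $f_v\ge1$, it also contains $A(v)$, $\sigma(v)$, and the job state after $|\sigma(v)|-1$ slices.

***Fork at $w$.***

1. If $f_w\ge1$, write $D(w)$ to the depth cell of its slot and run its slice. Write the log only if the slot was empty before this fork. Otherwise the log already has the right values, since the job is deterministic.
2. If $w$ is not an anchor, give each child the anchor $A(w)$, the extended suffix, and the new job state.
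3. If $w$ is an anchor, allocate its record and store $D(w)$ in it. When $f_w\ge1$, also store $A(w)$, $\sigma(w)$, and the job state. Give each child the anchor $w$, a one-bit suffix, and the initial state of the job of $w$.

Both children have dag-depth $D(w)+1$ and nesting depth $f_w+1$.

In step 3, if $f_w\ge1$, then $|\sigma(w)|=k$ and the job of $A(w)$ has finished. The record of $w$ gives constant-time access to every word of the node that this job built. We use that record as the pointer to $S(A(w))$, both in later jobs and in queries.

***Join.*** Copy the label of the suspended parent's forking vertex. Replace its depth by one plus the larger depth of the two finished vertices.

A label now gives access to all anchors of its vertex. The last anchor is in the label, and the others are in the stack reached through that anchor's record.

### 4.3 Queries

Let $\phi=\min(f_u,f_v)$, and let $\ell$ be as in (F2). The query $(u,v)$ has three steps.

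1. If $D(u)>D(v)$, answer no. If $D(u)\le D(v_0)$, answer yes. Otherwise, if $\phi=0$, answer no.
2. Find the largest $b$ with $bk<\phi$ and $D(v_{bk})<D(u)$. If $u_{bk}\ne v_{bk}$, answer no.
3. Compare the two fork-paths in positions $bk+1,\dots,bk+k$, stopping if either path ends, to obtain $\ell'=\min(\ell,bk+k)$. Answer whether $D(u)\le D(v_{\ell'})$.

In step 3, the bits of each path are in the record of its next anchor, or in its label if there is no next anchor. The value $D(v_{\ell'})$ is in the label if $\ell'=f_v$, and in an anchor record if $\ell'=bk$. Otherwise, we read the depth cell of the slot of $v_{\ell'}$. The key of this slot consists of $v_{bk}$ and bits $bk+1,\dots,\ell'$ of $\pi(v)$.

**Theorem 4.2 (Correctness).** *If $v$ is the current vertex of a running task, the query answers yes if and only if $u\preceq v$.*

*Proof.* We first check the depth cell. All vertices that write the slot of $v_{\ell'}$ have the same fork-path, so they are totally ordered by (F1). By (F3), any writer after $v_{\ell'}$ also follows $v$ and has not yet run. The cell therefore holds $D(v_{\ell'})$.

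Step 1 is correct by (F2). If the query continues, then $b=0$ satisfies the conditions of step 2, so $b$ exists.

For step 2, suppose that $u\preceq v$. Then $D(v_{bk})<D(u)\le D(v_\ell)$, so $bk<\ell$. The vertices $u_{bk}$ and $v_{bk}$ have the same fork-path. They are therefore comparable, and neither encloses the other. Since $bk<\phi$, they enclose $u$ and $v$, respectively.

- If $u_{bk}\prec v_{bk}$, then (F3) gives $u\prec v_{bk}$, contradicting $D(v_{bk})<D(u)$.
- If $v_{bk}\prec u_{bk}$, then (F3) gives $v\prec u$, contradicting $u\preceq v$.

So $u_{bk}=v_{bk}$, and step 2 never rejects wrongly.

In step 3, the equality $u_{bk}=v_{bk}$ implies $\ell\ge bk$, so $\ell'$ is computed correctly. If $\ell'=\ell$, the answer is correct by (F2). Otherwise $\ell'=(b+1)k<\ell\le\phi$. The maximality of $b$ gives $D(u)\le D(v_{\ell'})\le D(v_\ell)$, so the algorithm and (F2) both answer yes. ∎

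### 4.4 Cost Analysis

**Theorem 4.3 (Costs).** *With an ideal table, the algorithm is wait-free and race-free on any number of processors. Each fork and join takes $O(1)$ worst-case time and $O(1)$ additional words. A query takes worst-case time*

$$O\!\left(1+\frac{\log\bigl(1+\min(f_u,f_v)\bigr)}{\log\omega}\right).$$

*Proof.* A fork simulates at most $\gamma$ instructions and fills at most one slot and one record. A join copies one label. A query makes a constant number of stack searches, each among the first $\lceil\phi/k\rceil+1$ anchors of a vertex. Its other work is constant. The time bounds follow from Lemma 4.1 and $\log B=\Theta(\log\omega)$, and they hold under every schedule.

The forks that write a given slot, or test whether it is empty, are totally ordered by (F1). Record and log cells are written once. Another operation reads them only through a label returned after that write. A query reads a depth cell only when the fork-path of its writers is a prefix of $\pi(v)$. By (F1), none of those writers is parallel with $v$. Hence conflicting accesses are never pending together. ∎

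The query time is constant whenever the nesting depth is polynomial in $\omega$, and it matches Corollary 3.8. The table needs no hashing if each anchor can reserve $O(2^k)$ initially empty addresses. The occupied space is linear in the number of forks. We do not claim DePa's smaller bound in terms of the active tasks.

## 5 Linked Structures

Theorem 3.7 allows arbitrary address arithmetic. Without it, the same stages give a much larger bound on contention.

A structure is **$s$-linked**, for $s\ge2$, if its memory consists of records of $s$ cells, each holding tagged data or a pointer. A label is a pointer. There is one global root pointer, and each processor retains one pointer and its identifier. An operation may access only records that it allocates or reaches by following pointers from these. It may compute freely with their $\omega$-bit addresses. Queries may modify records, but they allocate only private scratch space.

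**Theorem 5.1 (Linked Trade-off).** *Suppose that a non-blocking $s$-linked structure is correct for all programs with at most $N$ forks on $N$ processors. Whatever its fork cost, its query cost and write contention satisfy*

$$\kappa\,\omega^2s^{3q}=\Omega(N).$$

*Proof.* The **view** of a pointer consists of that pointer and the contents of all records reached from it by following at most $q-1$ further pointers. Unrolled as a tree, a view has at most $s+\dots+s^q\le2s^q$ cells. It can therefore be encoded in exactly $3\omega s^q$ bits.

The output of a query running alone is determined by the processor's identifier and four views: those of the two labels, the global root, and the processor's pointer.

Run the stages of Section 3.1 with

$$m=11\omega s^q,\qquad W=24\kappa ms^q,$$

and the following stalling rule. At $C_i$, **freeze** all cells in the view of the label of $u_i$. Stall a fork exactly when it becomes poised for a write step on a frozen cell.

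At most $2ms^q$ cells are ever frozen, and at most $\kappa$ forks stall on each. There are thus at most $W/12$ stalls in total, so Lemma 3.1 applies. Frozen cells never change, so the label of $u_i$ has the same view in $C_i$ and $C_{\rm end}$.

Suppose that $N\ge W(m+1)$. Each string $\beta\in\{0,1\}^m$ determines an execution. In its final configuration, the querying processor's identifier and the other three views take at most $10\omega s^q<m$ bits. So two distinct strings give the same identifier and the same three views.

Let $i$ be the first position where these strings differ. Their executions agree up to $C_i$, so they have the same vertex $u_i$ with the same frozen view. Query $i$ therefore returns the same output in both executions, although its correct answers differ. Hence $N<W(m+1)=O(\kappa\omega^2s^{3q})$. ∎

Take $s=O(1)$ and $\omega=\Theta(\log N)$. Constant query cost then forces contention $\Omega(N/\log^2N)$. For any fixed $\varepsilon>0$, contention at most $N^{1-\varepsilon}$ forces query cost $\Omega(\log N)$.

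The last bound is tight. In Section 4, take $k=1$ and $B=2$, omit the pointers to earlier versions, and perform each push immediately. Every forking vertex is then an anchor, so no table is needed. The result is essentially Myers's stack [15]. It is linked and race-free, with constant-time forks and $O(\log N)$ queries.

## 6 Related Work

English-Hebrew labels [16] and offset-span labels [14] answer precedence queries using labels that grow with the computation. Raman et al. [19] walk a shared tree. Feng and Leiserson [10] use union-find in a sequential execution. Bender et al. [4] obtain constant sequential cost by a reduction to ordered lists, for which Dietz and Sleator [7] gave worst-case constant-time operations. Firsov [11] recently gave a verified structure with that guarantee.

The parallel algorithms of Bender et al. [4] and Utterback et al. [20] let operations wait for one another, so they lie outside our lower bounds. DePa [21] is the closest work to ours. Section 4 takes its dag-depths, its precedence rule, and the idea of a table of suspended depths from that paper. It combines them with persistent stacks [15, 17] and fusion nodes [12]. DePa's work-stealing variant copies up to $f$ words at a steal, which our model charges to the fork cost.

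Cohen, Kaplan, and Milo [6] show that immutable ancestry labels in a growing tree can require linearly many bits. That result does not bound query time when labels can refer to shared memory. We know of no earlier superconstant query lower bound for concurrent order maintenance with mutable shared memory.

***Contention.*** Dwork, Herlihy, and Waarts [8] introduced a formal model of contention. Anderson and Yang [1] proved trade-offs between time and write contention for mutual exclusion. Ellen, Hendler, and Shavit [9] proved linear lower bounds on memory stalls for objects such as counters. Bender et al. [3] recently gave algorithms and space-latency lower bounds for contended registers. In these problems, the specification requires processors to communicate. In ours, forks need not communicate, and contention is forced only by the demand for fast queries. Aspnes, Eisenstat, and Yin [2] study contention in the cell-probe model, but among the readers of a static structure.

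***Proof techniques.*** Leaving processors poised at writes is the covering technique of Burns and Lynch [5]. Sealed cells resemble the defective memory cells of Kuznetsov and Tsybakov [13]. Giving selected cells to the query for free, round by round, is familiar from lower bounds for succinct data structures [18]. Our proof combines these ideas with a self-replenishing frontier, which fixes each answer only after the corresponding label has been issued.

## 7 Conclusion

With constant fork cost, constant write contention, an ideal table, and at least $f$ processors, the optimal query time for non-blocking order maintenance is $\Theta(1+\log f/\log\omega)$. DePa's dependence on nesting depth can therefore be reduced exponentially, but it cannot be removed under these conditions.

For $N$ forks on $N$ processors with logarithmic word size, constant-time non-blocking operations require contention $\Omega(\log N)$ in general, and nearly linear contention for linked structures with constant-size records. We leave open whether polylogarithmic contention suffices when address arithmetic is allowed.
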